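# Mean Field LQG Social Optimization: The Optimal Regret of Learning in a Single Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the social cost that $N$ agents lose when they must learn their dynamics during the only run of a linear quadratic Gaussian mean field problem. The states are observed continuously, and the initial states are i.i.d. with a density, a known mean and all moments. The four system matrices lie in a known compact set with a common stabilizer. When additive noise accompanies the multiplicative noise, the local minimax regret depends on one index $\nu$: the number of derivatives that the mean field feedforward signal needs to span the input space. The regret has order $\log N$ for $\nu=0$, $N^{2\nu/(4\nu+1)}$ for $1\le\nu<\infty$, and $\sqrt N$ for $\nu=\infty$. One algorithm, using local feedback and $O(\log N)$ broadcasts, attains all these rates without knowing $\nu$. The lower bounds hold even for centralized strategies. Without additive noise, the order is $\log N$ under explicit nondegeneracy conditions. Finally, under a sensitivity condition on the feedback gain, one run of a bounded number of agents cannot teach the population an asymptotically optimal policy.

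## 1 Introduction

Mean field linear quadratic Gaussian (LQG) social control gives a large cooperative population a simple, nearly optimal policy, provided that the dynamics are known. This paper asks how much the population must pay when they are not.

### 1.1 Social optimum and model-free design

Huang, Caines and Malhamé [1] constructed decentralized strategies that are asymptotically socially optimal. Wang and Zhang [2] treated multiplicative noise. There the policy combines a state feedback with a feedforward term driven by the mean field (MF) state, and its gains come from two algebraic Riccati equations (AREs).

Xu, Wang and Shen [3] computed these gains without the system matrices. Their method starts from a stabilizer, drives one agent with exploration noise, and applies the learned policy to the population afterwards. Its convergence theory uses exact expectations, which are approximated by repeating the experiment. Later work covers discrete time [4], finite populations [5] and the construction of the stabilizer [6]. These results concern convergence of an iteration and do not charge for the data.

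### 1.2 Regret of linear quadratic learning

For one system over a long horizon $T$, the minimax regret has order $\sqrt T$, because a fixed linear feedback does not reveal both drift matrices [7]. Polylogarithmic regret is possible in certain cases where one matrix is known [8]. For MF teams, Gagrani et al. [9] obtained Bayesian regret $\tilde O(\sqrt T)$.

The closest results concern $N$ successive episodes of a continuous-time system. There the regret is polylogarithmic if the optimal policy is self-exploring [10, 11], and $\tilde O(\sqrt N)$ in general [11]. Estimation from many trajectories or particles, without a control objective, is studied in [12, 13].

### 1.3 Motivation and contribution

A population runs its $N$ trajectories simultaneously, so at time $t$ no agent has seen any later part of the run. The excitation supplied by the MF feedforward term may therefore arrive too late. We show that this delay produces a sequence of exponents between the two episodic regimes.

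The *social regret* is the total social cost minus the centralized optimum for the known model. Under assumptions (A1)–(A4) below, the contributions are as follows.

1). With additive noise, the local minimax social regret has exact order
$$r_\nu(N)=\begin{cases}\log N,&\nu=0,\\ N^{2\nu/(4\nu+1)},&1\le\nu<\infty,\\ \sqrt N,&\nu=\infty,\end{cases}$$
where $\nu$ is the index in Definition 2.2. A single algorithm attains every rate (Theorems 3.1 and 4.1).

2). For $Q>0$, a nontrivial scalar coupling, a nonzero initial mean and $m\le n$ inputs, almost every model has $\nu=m-1$ (Proposition 5.1). With additive noise, one, two and three inputs thus give $\log N$, $N^{2/5}$ and $N^{4/9}$. Uncoupled agents pay $\sqrt N$.

3). In the model of [3], which has no additive noise, the order is $\log N$ under three nondegeneracy conditions (Corollary 4.1). Under one of them, sharing the data of only $M$ agents costs at least a constant times $N\log(M+2)/(M+1)$ (Theorem 4.2).

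Section 2 formulates the problem. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 the generic rates. Section 6 concludes.

### 1.4 Notations

$\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_P^2=v^{\mathrm T}Pv$, and $X^\dagger$ is the pseudoinverse. We write $a\lesssim b$ if $a\le cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the problem data and the compact model set. They never depend on $N$, the agent, the time, the strategy or the model within that set.

For a random $X$, the notation $X=O_*(a)$ means $(E\|X\|^p)^{1/p}\le c_pa$ for every $p\ge1$. By Hölder's inequality, such bounds multiply. Throughout, $N$ is sufficiently large.

## 2 Problem Description and Preliminaries

Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$ and dynamics
$$\mathrm dx_i=(Ax_i+Bu_i)\,\mathrm dt+\mathrm d\mu_i,\qquad \mathrm d\mu_i=(Cx_i+Du_i)\,\mathrm dw_i+\sigma e^{-\beta t}\mathrm dW_i. \tag{1}$$
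Here $w_i$ and $W_i$ are independent standard Brownian motions of dimensions $1$ and $n$, with $\sigma\ge0$ and $\beta>0$. With $x_{(N)}=N^{-1}\sum_ix_i$ and known $Q\ge0$, $R>0$ and $\Gamma$, the social cost is
$$J_{\rm soc}(u)=\sum_{i=1}^NE\int_0^\infty\big(\|x_i-\Gamma x_{(N)}\|_Q^2+\|u_i\|_R^2\big)\mathrm dt .$$
An adapted control is *admissible* if $\sum_iE\int_0^\infty(\|x_i\|^2+\|u_i\|^2)\mathrm dt<\infty$.

**Remark 2.1.** The case $\sigma=0$ is the model of [3]. For $\sigma>0$, multiplying states and inputs by $e^{\beta t}$ gives the usual discounted problem with constant additive noise.

A gain $K$ is a *stabilizer* if $u_i=-Kx_i$ makes (1) with $\sigma=0$ mean square stable. We assume the following.

**(A1)** The $x_i(0)$ are i.i.d. and independent of the noises. They have a density, moments of all orders and a known mean $\bar x_0$. Their covariance is denoted by $\Sigma_0>0$.

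**(A2)** A stabilizer exists.

**(A3)** $[A,C;\sqrt Q]$ is exactly observable and $(A,\sqrt Q(I-\Gamma))$ is observable.

The last two assumptions are those of [3]. Let $\mathcal M$ be the open set of models $\theta=(A,B,C,D)$ satisfying them. For $\theta\in\mathcal M$, consider the AREs
$$A^{\mathrm T}P+PA+C^{\mathrm T}PC-K^{\mathrm T}\Upsilon K+Q=0, \tag{2}$$
$$(A-BK)^{\mathrm T}S+S(A-BK)-K_s^{\mathrm T}\Upsilon K_s-Q_\Gamma=0, \tag{3}$$
where
$$\Upsilon=R+D^{\mathrm T}PD,\quad K=\Upsilon^{-1}(B^{\mathrm T}P+D^{\mathrm T}PC),\quad K_s=\Upsilon^{-1}B^{\mathrm T}S,$$
and $Q_\Gamma=\Gamma^{\mathrm T}Q+Q\Gamma-\Gamma^{\mathrm T}Q\Gamma$. They have unique symmetric solutions such that $P>0$, $K$ is a stabilizer and $\bar A=A-B(K+K_s)$ is Hurwitz [2, 3]. The asymptotically optimal decentralized policy is
$$u_i^o=-Kx_i-\varphi_\theta(t),\qquad \varphi_\theta(t)=K_s\bar x(t),\qquad \bar x(t)=e^{\bar At}\bar x_0. \tag{4}$$

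The prior knowledge is as follows.

**(A4)** The true model lies in a known compact set $\Theta\subset\mathcal M$, and a known $K_0$ stabilizes every model in $\Theta$.

Replacing $(C,D)$ by $-(C,D)$ changes neither the state laws nor the gains. We therefore take $\Theta$ to be closed under this change.

**Definition 2.1.** A *learning strategy* specifies $u(t)$ as a progressively measurable function of all state paths up to time $t$ and an independent random seed. This function does not depend on $\theta$. For each model, the closed loop must have a solution that is unique in law up to every stopping time. The social regret is
$$\mathrm{Reg}_N(\theta)=J_{\rm soc}(u)-\inf_{u'}J_{\rm soc}(u'),$$
where $u'$ ranges over all admissible centralized controls for the known model. The regret is $+\infty$ if $u$ is not admissible under $\theta$.

Asymptotic social optimality means $\mathrm{Reg}_N(\theta)=o(N)$.

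**Definition 2.2.** The *excitation index* of $\theta$ is
$$\nu(\theta)=\min\big\{j\ge0:\ \operatorname{rank}[K_s\bar x_0,\ K_s\bar A\bar x_0,\ \dots,\ K_s\bar A^j\bar x_0]=m\big\},$$
with $\nu(\theta)=\infty$ if there is no such $j$. The columns are the derivatives $\varphi_\theta^{(l)}(0)$, $0\le l\le j$.

We record two standard consequences of stability. The Lyapunov operators that linearize (2) and (3) are invertible, so $P,S,K,K_s$ are real analytic on $\mathcal M$. Hence, on a compact model set, there is $\kappa\in(0,\beta]$ such that
$$\begin{gathered}\|K(\theta)-K(\theta')\|\lesssim\|\theta-\theta'\|,\qquad \|\varphi_\theta(t)\|\lesssim e^{-\kappa t},\\ \|\varphi_\theta(t)-\varphi_{\theta'}(t)\|\lesssim\|\theta-\theta'\|e^{-\kappa t}.\end{gathered} \tag{5}$$

Next, let $\hat K$ be either $K_0$ or a gain $K(\theta')$ with $\|\theta'-\theta\|\le\delta$, and let $u_i=-\hat Kx_i+f$. For small enough $\delta$ and $\kappa$, a quadratic Lyapunov function gives, for $t\ge t'$,
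$$E\|x_i(t)\|^2\lesssim e^{-\kappa(t-t')}E\|x_i(t')\|^2+\int_{t'}^te^{-\kappa(t-s)}\big(E\|f(s)\|^2+e^{-2\beta s}\big)\mathrm ds. \tag{6}$$
The same bound holds conditionally on the information at time $t'$.

The deviation of a control from (4) is measured by
$$b_i=u_i+K(\theta)x_i+\varphi_\theta,\qquad \ell_\theta(t)=\sum_iE_\theta\|b_i(t)\|^2,\qquad \mathcal B_\theta=\int_0^\infty\ell_\theta(t)\,\mathrm dt .$$

**Lemma 2.1.** *Under (A1), on any compact subset of $\mathcal M$, every admissible control satisfies $1+\mathrm{Reg}_N(\theta)\asymp1+\mathcal B_\theta$.*

The proof is in Appendix A.

## 3 Single-run Decentralized Control Design

The agents apply (4) with a broadcast estimate of the model. They add a probing signal only when the planned feedforward signal is not informative enough.

Let $L=\lceil\log_2N\rceil$ and
$$T_0=\tfrac14\Big(1+\max_{\theta,\theta'\in\Theta}\|A-BK(\theta')\|\Big)^{-1},\qquad t_k=2^{k-L}T_0\quad(0\le k\le L).$$
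For $1\le k\le L$, *epoch* $k$ is $[t_{k-1},t_k)=[\tau_k,2\tau_k)$. Put $h_k=\sqrt{N\tau_k}$, so that $h_k^2\asymp2^k$.

### 3.1 Identification of the diffusion matrices

On $[0,t_0)$, each agent applies a constant input drawn independently and uniformly from $[-1,1]^m$. Write $G=[C\ D]$ and $z_i=(x_i^{\mathrm T},u_i^{\mathrm T})^{\mathrm T}$. The quadratic variation of $x_i$ is a function of its observed path, and its right derivative at zero is
$$Gz_i(0)z_i(0)^{\mathrm T}G^{\mathrm T}+\sigma^2I .$$
The points $z_i(0)$ are i.i.d. with a density. Almost surely, the values at the first $\binom{n+m+2}{2}$ of them determine any polynomial of degree at most two. Thus the map $z\mapsto Gzz^{\mathrm T}G^{\mathrm T}$ is known at time $t_0$.

If $G'$ gives the same map, then $\ker(G-G')\cup\ker(G+G')=\mathbb R^{n+m}$, so $G'=\pm G$. From now on $(C,D)$ is therefore known up to an irrelevant sign. Let $\Theta'$ be the set of models in $\Theta$ with this $(C,D)$, and choose $\hat\theta_0\in\Theta'$. All selections from compact sets are made measurably.

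### 3.2 Drift approximation from population data

Assign each of the $2m$ signed coordinate vectors of $\mathbb R^m$ to $\lfloor N/2m\rfloor$ agents, and assign zero to the rest. Call the vector of agent $i$ $\xi_i$. Then
$$\sum_i\xi_i=0,\qquad \sum_i\xi_i\xi_i^{\mathrm T}\ge\frac N{2m}I .$$
Also let $d_i=x_i(0)-x_{(N)}(0)$. In this subsection, integrals without limits are over epoch $k$. Define
$$g_k(\theta)=\lambda_{\min}\Big(\int\varphi_\theta\varphi_\theta^{\mathrm T}\mathrm dt\Big),\qquad q_k=\max\{h_k,\ Ng_k(\hat\theta_{k-1})\}.$$

Set $\varepsilon_k=h_k^{-1/2}$ if $Ng_k(\hat\theta_{k-1})<h_k$, and $\varepsilon_k=0$ otherwise. With $\hat K=K(\hat\theta_{k-1})$, the control in epoch $k$ is
$$u_i=-\hat Kx_i+a_i(t),\qquad a_i(t)=-\varphi_{\hat\theta_{k-1}}(t)+\varepsilon_k\xi_i. \tag{7}$$
By construction,
$$H_k:=\sum_i\int a_ia_i^{\mathrm T}\mathrm dt\ge\frac{q_k}{2m}I,\qquad \varepsilon_k^2\le\frac1{q_k},\qquad h_k\le q_k\lesssim h_k^2. \tag{8}$$

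The closed loop is $\mathrm dx_i=(F_kx_i+Ba_i)\mathrm dt+\mathrm d\mu_i$, where $F_k=A-B\hat K$. Using first $d_i$ and then $a_i$ as instrumental variables, compute
$$\begin{aligned}
X_k&=h_k^{-2}\sum_i\int x_id_i^{\mathrm T}\mathrm dt,\qquad
\hat F_k=h_k^{-2}\Big(\sum_i\int\mathrm dx_i\,d_i^{\mathrm T}\Big)X_k^\dagger,\\
\hat B_k&=\Big(\sum_i\int(\mathrm dx_i-\hat F_kx_i\,\mathrm dt)\,a_i^{\mathrm T}\Big)H_k^{-1}.
\end{aligned} \tag{9}$$
Let $\hat\theta_k$ be a point of $\Theta'$ nearest to $(\hat F_k+\hat B_k\hat K,\hat B_k,C,D)$.

**Lemma 3.1.** *Under (A1)–(A4), $Z_k:=\sqrt{q_k}\,\|\hat\theta_k-\theta\|=O_*(1)$ for $1\le k\le L$.*

*Proof.* The gains and the signals $a_i$ are uniformly bounded. Thus $x_i(t)=O_*(1)$ on $[0,T_0]$. Within epoch $k$, the conditional $p$-th moment of $x_i(t)$ given the past at $t_{k-1}$ is at most $c_p(1+\|x_i(t_{k-1})\|^p)$.

i). *Invertibility of $X_k$.* Since $\sum_id_i=0$ and $\sum_i\xi_i=0$,
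$$\frac1N\sum_ia_id_i^{\mathrm T}=\frac{\varepsilon_k}N\sum_i\xi_i(x_i(0)-\bar x_0)^{\mathrm T}=O_*(N^{-1/2}). \tag{10}$$
Let $Y(t)=N^{-1}\sum_ix_i(t)d_i^{\mathrm T}\Sigma_0^{-1}$. Put $F(t)=F_k$ in epoch $k$ and $F(t)=0$ before $t_0$. Then
$$Y(t)=I+\int_0^tF(s)Y(s)\,\mathrm ds+\rho(t).$$
The remainder $\rho$ consists of $Y(0)-I$, the drift on $[0,t_0)$, the input term (10), and an average of $N$ orthogonal martingales. Assumption (A1) and the Burkholder–Davis–Gundy (BDG) inequality give $\sup_{t\le T_0}\|\rho(t)\|=O_*(N^{-1/2})$.

Hence the event $\Omega_N=\{\sup\|\rho\|\le1/8\}$ fails with probability $O(N^{-p})$ for every $p$. On $\Omega_N$, the number $y=\sup\|Y-I\|$ satisfies $y\le(1+y)/4+1/8$, so $y\le1/2$. Since $X_k\Sigma_0^{-1}$ is a time average of $Y$, we obtain $\|X_k^{-1}\|\le2\|\Sigma_0^{-1}\|$.

ii). *The error of $\hat F_k$.* On $\Omega_N$,
$$(\hat F_k-F_k)X_k=h_k^{-2}\sum_i\int(Ba_i\,\mathrm dt+\mathrm d\mu_i)\,d_i^{\mathrm T}.$$
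By (10) and the BDG inequality,
$$\mathbf 1_{\Omega_N}(\hat F_k-F_k)=O_*(h_k^{-1}). \tag{11}$$

iii). *The error of $\hat B_k$.* Let $\tilde a_i=H_k^{-1/2}a_i$. These functions are known at $t_{k-1}$ and satisfy $\sum_i\int\|\tilde a_i\|^2\mathrm dt=m$. We have
$$(\hat B_k-B)H_k^{1/2}=(F_k-\hat F_k)\sum_i\int x_i\tilde a_i^{\mathrm T}\mathrm dt+\sum_i\int\mathrm d\mu_i\,\tilde a_i^{\mathrm T}.$$
The first sum is $O_*(h_k)$ by the Cauchy–Schwarz inequality. By (11), the first term is therefore $O_*(1)$ on $\Omega_N$.

For the second term, note that $H_k=N\int\varphi_{\hat\theta_{k-1}}\varphi_{\hat\theta_{k-1}}^{\mathrm T}\mathrm dt+\tau_k\varepsilon_k^2\sum_i\xi_i\xi_i^{\mathrm T}$. This gives $\int a_ia_i^{\mathrm T}\mathrm dt\le(4m/N)H_k$, and so $\int\|\tilde a_i\|^2\mathrm dt\lesssim1/N$ for each $i$. By BDG, Jensen's inequality and conditioning at $t_{k-1}$, the $2p$-th moment of the second term is at most a constant times
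$$E\sum_i\int\|\tilde a_i\|^2(1+\|x_i\|^{2p})\,\mathrm dt\lesssim\frac1N\sum_iE\big(1+\|x_i(t_{k-1})\|^{2p}\big)\lesssim1 .$$

Together with (8) and (11), this shows that both estimation errors are $O_*(1)q_k^{-1/2}$ on $\Omega_N$. Passing to a nearest point of $\Theta'$ at most doubles the error. Off $\Omega_N$, compactness gives $Z_k\lesssim\sqrt N$, which is negligible by step i). ∎

The quantity $q_k$ comes from an estimated model. The next lemma replaces it by the corresponding quantity for the true model.

**Lemma 3.2.** *Let $q_k^*=h_k+Ng_k(\theta)$. Under (A1)–(A4), $\|\hat\theta_k-\theta\|^2+\varepsilon_k^2=O_*(1/q_k^*)$.*

*Proof.* The case $k=1$ holds because $q_1^*\asymp1$. Let $k\ge2$, and test the Gram matrix of $\varphi_\theta$ on a minimizing unit vector for $g_k(\hat\theta_{k-1})$. By (5) and $q_{k-1}\ge h_{k-1}$,
$$Ng_k(\theta)\lesssim Ng_k(\hat\theta_{k-1})+h_k^2\|\hat\theta_{k-1}-\theta\|^2\lesssim q_k+h_kZ_{k-1}^2 .$$
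Thus $q_k^*\lesssim(1+Z_{k-1}^2)q_k$. Using (8),
$$\|\hat\theta_k-\theta\|^2+\varepsilon_k^2\le\frac{1+Z_k^2}{q_k}\lesssim\frac{(1+Z_k^2)(1+Z_{k-1}^2)}{q_k^*}.$$
Lemma 3.1 completes the proof. ∎

### 3.3 The algorithm and its regret

**Algorithm 1** (Single-run social control).

- **[Initialization]** On $[0,t_0)$, find $\Theta'$ and $\hat\theta_0$ as in Section 3.1.
- **[Learning]** For $k=1,\dots,L$, apply (7), collect the sums in (9), and broadcast $\hat\theta_k$.
- **[Exploitation]** From $T_0$ until $T_N=T_0+\kappa^{-1}\log N$, apply $u_i=-K(\hat\theta_L)x_i-\varphi_{\hat\theta_L}(t)$.
- **[Termination]** After $T_N$, apply $u_i=-K_0x_i$.

There are $L+1$ rounds of communication. Between rounds, each agent observes only its own state. The stabilizer $K_0$ is needed only in the last step.

**Theorem 3.1.** *Suppose (A1)–(A4) hold and $\sigma\ge0$. Algorithm 1 has the following properties.*

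*1). For all $\theta\in\Theta$,*
$$\mathrm{Reg}_N(\theta)\lesssim1+\sum_{k=1}^L\min\Big\{\sqrt{N\tau_k},\ \frac{\tau_k}{g_k(\theta)}\Big\}. \tag{12}$$

*2). If $U\subset\Theta$ is compact and $\nu(\theta)\le\nu$ on $U$, where $0\le\nu\le\infty$, then $\sup_U\mathrm{Reg}_N=O(r_\nu(N))$.*

*Proof.* By Lemma 2.1, it suffices to bound $\mathcal B_\theta$.

The interval $[0,t_1)$ contributes $O(1)$. In epoch $k\ge2$, (5) and (7) give
$$\|b_i\|\lesssim\|\hat\theta_{k-1}-\theta\|(1+\|x_i\|)+\varepsilon_k .$$
By Lemma 3.2, this epoch contributes at most a constant times $h_{k-1}^2/q_{k-1}^*+h_k^2/q_k^*$.

On $[T_0,T_N)$ we have $\|b_i\|\lesssim\|\hat\theta_L-\theta\|(\|x_i\|+e^{-\kappa t})$. Let $\mathcal G=\{\|\hat\theta_L-\theta\|\le\delta\}$. On $\mathcal G$, (6) bounds the conditional second moment of $x_i(t)$ by a constant times $e^{-\kappa t}(1+\|x_i(T_0)\|^2)$. So $\mathcal G$ contributes $O(N/q_L^*)=O(h_L^2/q_L^*)$.

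Since $q_L^*\gtrsim\sqrt N$, Lemma 3.2 shows that $\mathcal G$ fails with probability $O(N^{-p})$ for every $p$. Off $\mathcal G$ the gains are still bounded. Up to $T_N$, the conditional second moment is then at most $N^c(1+\|x_i(T_0)\|^2)$ for a fixed $c$. Hence the complement of $\mathcal G$ contributes $O(1)$.

The same two bounds give $E\|x_i(T_N)\|^2\lesssim1/N$. By (5) and (6), the control is admissible and $[T_N,\infty)$ contributes $O(1)$. Therefore
$$\mathcal B_\theta\lesssim1+\sum_{k=1}^Lh_k^2/q_k^*, \tag{13}$$
which proves 1).

For $\nu=\infty$, part 2) follows from $\sum_kh_k\lesssim\sqrt N$. Let $\nu<\infty$. By compactness, $\max_{l\le\nu}|e^{\mathrm T}\varphi_\theta^{(l)}(0)|$ is bounded away from zero over unit vectors $e$ and $\theta\in U$. For $s\in[1,2]$,
$$e^{\mathrm T}\varphi_\theta(\tau s)=\sum_{l\le\nu}e^{\mathrm T}\varphi_\theta^{(l)}(0)\frac{\tau^ls^l}{l!}+O(\tau^{\nu+1}).$$
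All norms on polynomials of degree at most $\nu$ are equivalent. So the $L^2[1,2]$ norm of this function is $\gtrsim\tau^\nu$ for small $\tau$. For the remaining $\tau\le T_0$, the same bound follows from compactness, since a nonzero analytic function cannot vanish on an interval.

Thus $g_k(\theta)\gtrsim\tau_k^{2\nu+1}$, and the $k$-th term of (12) is $\lesssim\min\{\sqrt{N\tau_k},\tau_k^{-2\nu}\}$. For $\nu=0$ the sum is $O(L)$. For $\nu\ge1$ it splits at $\tau=N^{-1/(4\nu+1)}$ into two geometric sums, each $O(N^{2\nu/(4\nu+1)})$. ∎

### 3.4 The case without additive noise

When $\sigma=0$, each agent is disturbed in only one direction at a time. Exact observation then makes probing during the epochs unnecessary.

**Theorem 3.2.** *Suppose (A1)–(A4) hold and $\sigma=0$. Suppose also that $\operatorname{rank}[C\ D]\ge2$ and $C\ne DK(\theta)$ throughout $\Theta$. Then a modification of Algorithm 1 achieves $\sup_\Theta\mathrm{Reg}_N=O(\log N)$.*

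*Proof.* Write $a\wedge b=ab^{\mathrm T}-ba^{\mathrm T}$. For $t<t_0$, the noise cancels in
$$\int_0^tGz_i\wedge\mathrm dx_i=\int_0^tGz_i\wedge[A\ B]z_i\,\mathrm ds .$$
The left side is observable, as an almost sure limit of dyadic Riemann sums. As in Section 3.1, its derivatives at zero determine the quadratic polynomial $z\mapsto Gz\wedge[A\ B]z$.

Suppose $[A\ B]+\Delta$ gives the same polynomial. Then $\Delta z=\alpha(z)Gz$ whenever $Gz\ne0$. If $Gz$ and $Gz'$ are independent, evaluating at $z+z'$ gives $\alpha(z)=\alpha(z')$. Since $\operatorname{rank}G\ge2$, the function $\alpha$ is constant. We may therefore restrict $\Theta'$ to the line $(A+\alpha C,B+\alpha D,C,D)$.

Set $\varepsilon_k=0$, and let $\hat\theta_k$ minimize $\|A'-B'\hat K-\hat F_k\|$ over this smaller set. On the line,
$$A'-B'\hat K-F_k=\alpha(C-D\hat K),$$
and $\|C-D\hat K\|\gtrsim1$ by compactness. Steps i) and ii) of Lemma 3.1 still apply and give $\|\hat\theta_k-\theta\|^2=O_*(h_k^{-2})$. The proof of (13) then holds with $h_k^2$ in place of $q_k^*$, so $\mathcal B_\theta\lesssim1+L$. ∎

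## 4 Lower Bounds on the Social Regret

Assume (A1). Fix $\theta_0\in\mathcal M$, a closed ball $U\subset\mathcal M$ of positive radius centered at $\theta_0$, and an arbitrary learning strategy. We may assume that the strategy is admissible throughout $U$, since otherwise its worst regret is infinite.

### 4.1 The cost of confusing two models

Let $\mathrm{KL}_t(\theta,\theta')$ be the maximum over $i$ of the relative entropy of the law of $(x_i(t),u_i(t))$ under $\theta$ with respect to its law under $\theta'$. The first lemma is an instance of Le Cam's two-point method [14].

**Lemma 4.1.** *There is $c_0\in(0,1]$ with the following property. If $\theta,\theta'\in U$, $t\le c_0$, $\mathcal B_\theta\le c_0N/2$ and $\mathrm{KL}_t(\theta,\theta')\le1/8$, then*
$$\ell_\theta(t)+\ell_{\theta'}(t)\gtrsim N\|K(\theta)-K(\theta')\|^2 .$$

*Proof.* Let $\mathcal B^i=E_\theta\int_0^\infty\|b_i\|^2\mathrm dt$. By (6), $\sup_tE_\theta\|x_i(t)\|^2\lesssim1+\mathcal B^i$. Hence, for $t\le1$,
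$$E_\theta\int_0^t(\|x_i\|^2+\|u_i\|^2)\,\mathrm ds+E_\theta\|x_i(t)-x_i(0)\|^2\lesssim t+\mathcal B^i. \tag{14}$$

Since $x_i(0)$ has a density, there is $r>0$ such that every slab of half-width $2r$ has probability at most $1/8$. At least half of the agents have $\mathcal B^i\le c_0$. For these agents and small $c_0$, (14) gives $\mathbb P_\theta(\|x_i(t)-x_i(0)\|>r)\le1/8$.

Put $\tilde K=K(\theta)-K(\theta')$, and project onto its leading left singular vector. With $\mathbb P_\theta$-probability at least $3/4$,
$$\|\tilde Kx_i(t)+\varphi_\theta(t)-\varphi_{\theta'}(t)\|\ge r\|\tilde K\| .$$
The vector on the left is the difference of the deviations $b_i$ for the two models. On this event, their squared norms sum to at least $r^2\|\tilde K\|^2/2$.

By Pinsker's inequality, the two laws are within $1/4$ in total variation. Their minimum therefore gives the event mass at least $1/2$. Integrating against this minimum and summing over the selected agents proves the claim. ∎

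**Lemma 4.2.** *Let $\theta_\alpha=\theta_0+\alpha\Delta$ be a fixed line with $\frac{\mathrm d}{\mathrm d\alpha}K(\theta_\alpha)|_{\alpha=0}\ne0$. Suppose that $\sup_U\mathcal B_\theta\le c_0N/2$. Suppose also that, within $U$ and for $t\le1$,*
$$\mathrm{KL}_t(\theta_\alpha,\theta_{\alpha'})\le(\alpha-\alpha')^2\Lambda(t)$$
*for a continuous $\Lambda\ge0$. Then*
$$\sup_U\mathcal B_\theta\gtrsim N\int_0^{c_0}\frac{\mathrm dt}{1+\Lambda(t)} .$$

*Proof.* Choose $\alpha_0>0$ such that, on $[0,2\alpha_0]$, the line stays in $U$ and $\|K(\theta_\alpha)-K(\theta_{\alpha'})\|\gtrsim|\alpha-\alpha'|$. Let $\delta_t^2=\min\{\alpha_0^2,1/(8\Lambda(t))\}$.

Apply Lemma 4.1 to $\theta_\alpha$ and $\theta_{\alpha+\delta_t}$, and integrate over $\alpha\in[0,\alpha_0]$. This gives
$$\int_0^{2\alpha_0}\ell_{\theta_\alpha}(t)\,\mathrm d\alpha\gtrsim N\delta_t^2\gtrsim\frac N{1+\Lambda(t)} .$$
Now integrate over $t\in[0,c_0]$. ∎

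### 4.2 Optimality of the rates

**Theorem 4.1.** *Suppose (A1) holds and $\sigma>0$. Every learning strategy satisfies*
$$\sup_{\theta\in U}\mathrm{Reg}_N(\theta)\gtrsim r_{\nu(\theta_0)}(N).$$

*Proof.* By Lemma 2.1, it suffices to bound $\sup_U\mathcal B_\theta$ from below.

If two models share $(C,D)$, their drift difference can be absorbed into the $W_i$. Girsanov's theorem with localization [15], followed by data processing, gives for $t\le1$
$$\mathrm{KL}_t(\theta,\theta')\le\frac{e^{2\beta}}{2\sigma^2}\sum_iE_\theta\int_0^t\|(A-A')x_i+(B-B')u_i\|^2\mathrm ds. \tag{15}$$

Write $\theta_0=(A,B,C,D)$, $K=K(\theta_0)$ and $\nu=\nu(\theta_0)$. For unit vectors $p\in\mathbb R^n$ and $e\in\mathbb R^m$, set
$$\theta_\alpha=(A+\alpha pe^{\mathrm T}K,\ B+\alpha pe^{\mathrm T},\ C,\ D).$$
This perturbation leaves $A-BK$ unchanged, a device taken from [7].

Write (2) as the Lyapunov equation of the optimal closed loop, and differentiate at $\alpha=0$. The terms containing $\dot K$ vanish by the definition of $K$, and the term $\dot A-\dot BK$ vanishes by construction. What remains is
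$$(A-BK)^{\mathrm T}\dot P+\dot P(A-BK)+(C-DK)^{\mathrm T}\dot P(C-DK)=0 .$$
Thus $\dot P=0$, and
$$\dot K=\Upsilon^{-1}ep^{\mathrm T}P\ne0. \tag{16}$$

i). Let $\nu=0$. We may assume $\sup_U\mathcal B_\theta\le\sqrt N$. By (14) and (15), Lemma 4.2 applies with $\Lambda(t)=c(Nt+\sqrt N)$. It gives $\sup_U\mathcal B_\theta\gtrsim\log N$.

ii). Let $1\le\nu\le\infty$. By Definition 2.2, we can choose $e$ orthogonal to $\varphi_{\theta_0}^{(l)}(0)$ for all $l<\nu$. Then $|e^{\mathrm T}\varphi_{\theta_0}(t)|\lesssim t^\nu$ for finite $\nu$, and $e^{\mathrm T}\varphi_{\theta_0}\equiv0$ for $\nu=\infty$.

Put $r=r_\nu(N)$ and $t_*=c_0N^{-1/(4\nu+1)}$, where $t_*=c_0$ if $\nu=\infty$. Then
$$Nt_*=c_0r^2,\qquad N\int_0^{t_*}|e^{\mathrm T}\varphi_{\theta_0}|^2\mathrm dt\lesssim r .$$
We may assume $\mathcal B_{\theta_0}\le r$. The drift difference between $\theta_\alpha$ and $\theta_0$ is
$$\alpha pe^{\mathrm T}(u_i+Kx_i)=\alpha pe^{\mathrm T}(b_i-\varphi_{\theta_0}).$$
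So (15) gives $\mathrm{KL}_t(\theta_0,\theta_\alpha)\le c_1\alpha^2r$ for all $t\le t_*$, with a constant $c_1$.

Take $\alpha^2=1/(8c_1r)$, which tends to zero. Lemma 4.1 and (16) yield
$$\mathcal B_{\theta_0}+\mathcal B_{\theta_\alpha}\gtrsim Nt_*\alpha^2\gtrsim r . \qquad ∎$$

**Remark 4.1.** The proof explains the exponent. Separating two models at distance $\alpha$ by probing costs about $\alpha^{-2}$. Leaving them unseparated until time $t$ costs about $Nt\alpha^2$. The mean field separates them for free once $Nt^{2\nu+1}\alpha^2$ is of order one. These quantities balance at $t=N^{-1/(4\nu+1)}$.

### 4.3 Learning from a few agents

A strategy *shares the data of $M$ agents* if each $u_i$ depends only on the seed and the paths of $x_i,x_1,\dots,x_M$. The closed loop of each such group is required to be unique in law. Thus $M=0$ means no communication, $M=1$ means learning from one agent, and $M=N$ is no restriction.

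**Theorem 4.2.** *Suppose (A1) holds, $\sigma\ge0$, and at $\theta_0$*
$$\frac{\mathrm d}{\mathrm d\alpha}K(A+\alpha C,B+\alpha D,C,D)\Big|_{\alpha=0}\ne0. \tag{17}$$
*Uniformly in $0\le M\le N$, every strategy that shares the data of $M$ agents satisfies*
$$\sup_{\theta\in U}\mathrm{Reg}_N(\theta)\gtrsim\frac{N\log(M+2)}{M+1}.$$

*Proof.* We may assume $\sup_U\mathcal B_\theta\le c_0N/2$. Moving from $\alpha$ to $\alpha'$ on the line in (17) amounts to adding the constant drift $\alpha'-\alpha$ to each $w_j$. The pair $(x_i,u_i)$ is generated by a closed group of at most $M+1$ agents. Girsanov's theorem therefore gives
$$\mathrm{KL}_t(\theta_\alpha,\theta_{\alpha'})\le(\alpha-\alpha')^2(M+1)t/2,$$
whatever inputs are used. Apply Lemmas 4.2 and 2.1. ∎

**Remark 4.2.** For bounded $M$, the worst regret is at least of order $N$, however strong the exploration noise. Under (17), the repeated experiments on one agent in [3] cannot be replaced by that agent's trajectory during the run itself.

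**Corollary 4.1.** *Suppose (A1) holds, and let $U$ be a sufficiently small closed ball around $\theta_0\in\mathcal M$. Take the infimum over all learning strategies.*

*1). If $\sigma>0$, then $\inf\sup_U\mathrm{Reg}_N\asymp r_{\nu(\theta_0)}(N)$.*

*2). If $\sigma=0$ and $\theta_0$ satisfies $\operatorname{rank}[C\ D]\ge2$, $C\ne DK$ and (17), then $\inf\sup_U\mathrm{Reg}_N\asymp\log N$.*

*Proof.* On a small ball, $K(\theta_0)$ is a common stabilizer and $\nu(\theta)\le\nu(\theta_0)$. The two conditions of Theorem 3.2 are also open. Combine Theorems 3.1 and 4.1 for 1). Combine Theorem 3.2 and Theorem 4.2 with $M=N$ for 2). ∎

## 5 Example and Generic Rates

An explicit diagonal example identifies the typical value of the index.

**Proposition 5.1.** *Let $Q>0$, $\Gamma=\gamma I$ with $\gamma\notin\{0,1,2\}$, $\bar x_0\ne0$ and $m\le n$. Then Lebesgue almost every $\theta\in\mathcal M$ satisfies $\nu(\theta)=m-1$, $C\ne DK$ and (17). If $n\ge2$, almost every model also has $\operatorname{rank}[C\ D]\ge2$.*

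*Proof.* Here (A3) always holds, so $\mathcal M$ is the set of stabilizable models. This set is connected. Indeed, replacing $A$ by $A-aI$ with $a\ge0$ preserves stabilizability. For large $a$, the zero gain stabilizes the whole segment between two shifted models.

Each asserted property is the nonvanishing of a real analytic function on $\mathcal M$. It therefore suffices to give one model with each property.

After linear changes of coordinates, we may take $Q=I$, $R=I$ and $\bar x_0=c(1,\dots,1)^{\mathrm T}$ with $c\ne0$. Let $A=-\operatorname{diag}(1,\dots,n)$, $B=[I_m\ 0]^{\mathrm T}$ and $C=0$, $D=0$. Solving (2) and (3) gives the components
$$[\varphi_\theta(t)]_l=c\big(\omega_l-\sqrt{l^2+1}\big)e^{-\omega_lt},\qquad \omega_l=\sqrt{l^2+(1-\gamma)^2},\qquad 1\le l\le m .$$
The amplitudes are nonzero and the $\omega_l$ are distinct. The derivatives of orders $0,\dots,m-1$ at zero thus form a scaled Vandermonde matrix, so $\nu=m-1$.

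For the other properties, take $A=-I$, $C=I$, $D=0$ and $B\ne0$. Then $C\ne DK$ and $\operatorname{rank}[C\ D]=n$. Along the line in (17), $\dot P$ solves the closed-loop Lyapunov equation with source $2P>0$. Hence $\dot P>0$ and $\dot K=R^{-1}B^{\mathrm T}\dot P\ne0$. ∎

If $\Gamma=0$ or $\bar x_0=0$, then $\varphi_\theta\equiv0$ and $\nu=\infty$. Table 1 collects the resulting rates.

| Setting | Index $\nu$ | Social regret |
|---|---|---|
| Generic, $m=1$ | $0$ | $\log N$ |
| Generic, $m=2$ | $1$ | $N^{2/5}$ |
| Generic, $m=3$ | $2$ | $N^{4/9}$ |
| Generic, $2\le m\le n$ | $m-1$ | $N^{(2m-2)/(4m-3)}$ |
| $\Gamma=0$ or $\bar x_0=0$ | $\infty$ | $N^{1/2}$ |

*Table 1. Local minimax rates for $\sigma>0$. "Generic" refers to Proposition 5.1.*

## 6 Conclusion

Under (A1)–(A4), a population can reach asymptotic social optimality in one run, with no preliminary experiment. With additive noise, the order of the unavoidable loss is set by how quickly the MF feedforward signal spans the input space. The coupling between agents can therefore make learning strictly cheaper than it is for uncoupled agents.

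The results determine orders in $N$, and the leading constants remain open. The algorithms use exact continuous observation to identify the diffusion, so sampled or noisy measurements would require a separate analysis.

## Appendix A. Proof of Lemma 2.1

Let $\eta=x_{(N)}-\bar x$ and $v_i=b_i+K_s\eta=u_i+Kx_i+K_sx_{(N)}$. Define
$$\mathcal D=\sum_iE\int_0^\infty\|v_i\|_\Upsilon^2\mathrm dt,\qquad \mathcal E=\sum_iE\int_0^\infty(\|x_i\|^2+\|u_i\|^2)\,\mathrm dt .$$
Applying (6) with $f=b_i-\varphi_\theta$ gives $\mathcal E\lesssim N+\mathcal B_\theta$.

We complete the square as in [2]. Apply Itô's formula to $V=\sum_i\|x_i\|_P^2+N\|x_{(N)}\|_S^2$, and use (2), (3) and
$$\sum_i\|x_i-\Gamma x_{(N)}\|_Q^2=\sum_i\|x_i\|_Q^2-N\|x_{(N)}\|_{Q_\Gamma}^2 .$$
By admissibility, $E|V(T)|\to0$ along a sequence $T\to\infty$. Hence
$$J_{\rm soc}(u)=J_N^0+\mathcal D+\frac1N\sum_iE\int_0^\infty\|Cx_i+Du_i\|_S^2\,\mathrm dt, \tag{A.1}$$
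where $J_N^0=EV(0)+\frac{\sigma^2}{2\beta}(N\operatorname{tr}P+\operatorname{tr}S)$ does not depend on $u$. The last term of (A.1) has absolute value $\lesssim\mathcal E/N\lesssim1+\mathcal B_\theta/N$.

With the subscript $(N)$ denoting population averages, $\eta$ satisfies
$$\mathrm d\eta=\big((A-BK)\eta+Bb_{(N)}\big)\mathrm dt+\mathrm d\mu_{(N)}=\big(\bar A\eta+Bv_{(N)}\big)\mathrm dt+\mathrm d\mu_{(N)} .$$
Both $A-BK$ and $\bar A$ are Hurwitz. Moreover, $E\|\eta(0)\|^2\lesssim1/N$, and the expected total quadratic variation of $\mu_{(N)}$ is $\lesssim(N+\mathcal E)/N^2$. Therefore
$$NE\int_0^\infty\|\eta\|^2\mathrm dt\lesssim1+\mathcal B_\theta/N+\min\{\mathcal B_\theta,\mathcal D\}.$$
Since $v_i-b_i=K_s\eta$, this gives $\mathcal D\lesssim1+\mathcal B_\theta$ and $\mathcal B_\theta\lesssim1+\mathcal D+\mathcal B_\theta/N$.

For large $N$, (A.1) now yields constants $c,c'>0$ such that
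$$c\,\mathcal B_\theta-c'\le J_{\rm soc}(u)-J_N^0\le c'(1+\mathcal B_\theta).$$
The policy (4) is admissible and has $\mathcal B_\theta=0$, so $|\inf J_{\rm soc}-J_N^0|\le c'$. Subtracting, and using $\mathrm{Reg}_N\ge0$, proves the lemma. ∎
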